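\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Qplus}{\mathbb{Q}^{+}}
\newcommand{\pre}{\preccurlyeq}
\newcommand{\ppp}{\textsf{P}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\conp}{\textsf{coNP}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Composition and the Complexity of Preference Inference:\\
A Dichotomy for Hierarchical Models with Bounded Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
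Preference inference asks whether a comparison holds in every model, from a given class, that agrees with a user's strict and non-strict statements. For hierarchical models with known costs, Wilson, George and O'Sullivan showed that it is polynomial with one criterion per level and \conp-complete with two. We identify a general cause of this change. Consider any class of weak orders on multi-attribute alternatives that is closed under fixing attribute values and under lexicographic combination on disjoint attributes, and whose members are represented by sums of functions of boundedly many attributes. We prove that inference is \conp-hard unless the class is closed under \emph{composition}, in which one model breaks the ties of another on the same attributes. This gives a dichotomy for hierarchical models built from any hereditary family of bounded-size levels over finitely many attribute types: inference is polynomial if the levels are separable and tie-free, up to values that no level distinguishes, and \conp-complete otherwise. If such a family is closed under fixing values and $\ppp\ne\np$, then letting its levels overlap gives the least tractable class of the above kind that contains it. We also determine, for every combination operation and every level bound, whether inference with unknown or ordinally known evaluation functions is polynomial or \conp-hard.
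\end{abstract}

\section{Introduction}

A system that has seen a few of a user's comparisons can extrapolate from them only by assuming something about the user. In \emph{preference inference} the assumption is a class $\calM$ of models, and a statement $\varphi$ is deduced from the inputs $\Gamma$ when no model in $\calM$ satisfies $\Gamma$ and violates $\varphi$. A smaller class yields more deductions. The designer therefore looks for a class that is as small as possible, contains the plausible users, and has an efficient deduction algorithm.

Several tractable classes are known. Additive models are handled by linear programming \cite{Scott,GMS}, and various lexicographic models by greedy algorithms \cite{KJ,W09,W14,WG17}. Wilson, George and O'Sullivan \cite{WGO15} studied hierarchical models, in which disjoint groups of criteria, called levels, are consulted in order of importance, and the costs within a level are combined by an operation $\oplus$. They found that deduction is polynomial for levels of size one, but \conp-complete for every larger fixed bound. Later work gave search algorithms for the hard case \cite{GWO16}, and hardness for additive levels of unbounded size \cite{GO25}. These results concern particular ways of combining criteria, and do not say which other ways might be tractable. In particular, \cite{WGO15} asks when deduction stays polynomial if the evaluation functions are not known.

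In this paper we treat the class of models as the variable. The central notion is the \emph{composition} of two preference relations, which follows the first and uses the second to break its ties. Wilson and George \cite{WG17} used composition of lexicographic models to show that a greedy algorithm is correct for a wide range of statements. We prove that composition is also \emph{necessary} for tractability, unless $\ppp=\np$, in every class that satisfies three conditions. Models on disjoint sets of attributes can be placed one above the other; fixing some attributes in a model gives a model; and all models have generalised additive representations \cite{BG} with terms of bounded size. The class need not be lexicographic, or even have a finite description. The reduction must therefore work against models about which almost nothing is known. It does so by combining the PCP theorem with two results on polynomial threshold functions. The closest analogue that we know is the role of independence properties in the tractability of disjunctive constraints \cite{BJR}, where disjunction is part of the input language. Here the inputs are plain comparisons.

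We then classify hierarchical models whose levels come from an arbitrary hereditary family of weak orders on boundedly many attributes. Deduction is \conp-hard unless the family is separable and tie-free, and in that case it reduces to instances with boundedly many attributes. So trade-offs within a level can be tractable, while exact compensation between attributes makes deduction hard. Levels that are allowed to overlap can always be handled greedily, given a test for instances of bounded size. For families closed under fixing values, every tractable class that satisfies the three conditions and contains the levels must contain all the overlapping models, unless $\ppp=\np$.

Finally, we answer the question on unknown evaluations for all the operations $\oplus$ of \cite{WGO15}. Deduction is polynomial for singleton levels with injective evaluations, and for unbounded levels with a strictly monotonic operation. It is \conp-hard in the remaining cases.

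Section~\ref{sec:logic} gives the definitions and states the theorems. The general hardness result is proved in Section~\ref{sec:hard}. Section~\ref{sec:levels} deals with bounded levels and Section~\ref{sec:unknown} with unknown evaluations. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Preference Logics Based on Classes of Models}
\label{sec:logic}

\paragraph{Attributes and alternatives:}
Fix a set of \emph{types}. A type consists of an explicitly listed, finite, non-empty domain, possibly with further information such as an ordering of the values or a cost for each value. Every attribute has a type, and any number of attributes may have the same type. For a finite set $V$ of attributes, $D_V$ is the product of their domains, and its elements are the \emph{alternatives}. We write $\alpha[X\leftarrow x]$ for $\alpha$ with the value of $X$ replaced by $x$, and likewise for sets of attributes.

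For a weak order $P$ on $D_V$, we read $\alpha\pre_P\beta$ as ``$\alpha$ is at least as good as $\beta$'', and write $\prec_P$ for strict preference and $\equiv_P$ for a tie. The \emph{trivial} order ties all alternatives. An order on $D_S$, with $S\subseteq V$, is also viewed as an order on $D_V$ that ignores the other attributes.

\paragraph{Compositions and sections:}
The \emph{composition} $P\circ Q$ is the weak order in which $\alpha$ is at least as good as $\beta$ if and only if
\[
\alpha\prec_P\beta,\qquad\text{or}\qquad \alpha\equiv_P\beta\ \text{ and }\ \alpha\pre_Q\beta .
\]
Composition is associative, and the empty composition is the trivial order. A composition of orders on pairwise disjoint sets of attributes is a \emph{stack}. A \emph{section} of $P$ on $B\subseteq V$ is an order on $D_B$ obtained by fixing the values of the attributes in $V-B$.

\paragraph{Classes of models:}
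A \emph{class} $\calM$ assigns to each $V$ a set $\calM(V)$ of weak orders on $D_V$, its \emph{models}. We require that it includes the trivial orders and is invariant under type-preserving renaming of attributes.

\begin{definition}
A class $\calM$ is \emph{regular} if it has the following three properties.
\begin{itemize}
\item[(i)] \emph{Stacking:} if $P\in\calM(V)$, $Q\in\calM(W)$ and $V\cap W=\emptyset$, then $P\circ Q\in\calM(V\cup W)$.
\item[(ii)] \emph{Sections:} every section of a model is a model.
\item[(iii)] \emph{Bounded interaction:} there is a constant $t$ such that each model is represented by a real function $U$ that is a sum of functions of at most $t$ attributes each. (That is, $\alpha\pre\beta$ if and only if $U(\alpha)\le U(\beta)$.)
\end{itemize}
It is \emph{closed under composition} if $P\circ Q\in\calM(V)$ for all $V$ and all $P,Q\in\calM(V)$.
\end{definition}

If $U$ represents $P$ and $U'$ represents $Q$, then $\lambda U+U'$ represents $P\circ Q$ for large $\lambda$. Hence composition preserves the bound $t$ in (iii).

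\paragraph{Deduction and consistency:}
A statement $\varphi$ has the form $\alpha_\varphi\le\beta_\varphi$ or $\alpha_\varphi<\beta_\varphi$. An order $P$ satisfies it if $\alpha_\varphi\pre_P\beta_\varphi$ or $\alpha_\varphi\prec_P\beta_\varphi$, respectively. We abbreviate two opposite non-strict statements by $\alpha\equiv\beta$. A set of statements is \emph{consistent} if some model satisfies all of them.

\medskip\noindent
{\sc Deduction for $\calM$}: given $V$, a finite set $\Gamma$ of statements and a statement $\varphi$, does every member of $\calM(V)$ that satisfies $\Gamma$ satisfy $\varphi$?
\medskip

Since $\beta<\alpha$ is the negation of $\alpha\le\beta$, and no model satisfies $\alpha<\alpha$, deduction and inconsistency reduce to each other.

\begin{theorem}
\label{th:main}
If a regular class $\calM$ is not closed under composition, then deduction for $\calM$ is \conp-hard.
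\end{theorem}

\paragraph{Hierarchical models:}
A \emph{level} is a weak order on $D_S$ for a non-empty set $S$ of attributes, its \emph{scope}; its \emph{size} is $|S|$. A \emph{family} $\calF$ is a set of levels that is invariant under type-preserving renaming. The class $\calH(\calF)$ of \emph{hierarchical models} consists of the compositions of levels from $\calF$ with pairwise disjoint scopes. Attributes may be left unused. The class $\calR(\calF)$ consists of all compositions of levels from $\calF$, so that attributes may be reused.

The family is \emph{hereditary} if, for each level and each non-empty subset $B$ of its scope, at least one of its sections on $B$ is in $\calF$. It is \emph{closed under sections} if all these sections are in $\calF$.

An attribute is \emph{relevant} in a level if the level distinguishes (does not tie) two tuples that differ only on that attribute. Two values of a type are \emph{interchangeable} if, in every level of $\calF$, replacing one by the other at an attribute of that type always gives a tied tuple.

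\begin{definition}
A family is \emph{tie-free} if, whenever one of its levels ties two tuples, their values are interchangeable on each attribute relevant in that level. It is \emph{separable} if, for each level and each subset $B$ of its scope, all its sections on $B$ are equal.
\end{definition}

\begin{theorem}
\label{th:dichotomy}
Let $\calF$ be a hereditary family of levels of size at most a constant $t$. If $\calF$ is tie-free and separable, then deduction for $\calH(\calF)$ is polynomial-time Turing reducible to its instances with at most $t$ attributes. Otherwise it is \conp-hard. With finitely many types, deduction is polynomial in the first case and \conp-complete in the second.
\end{theorem}

\begin{theorem}
\label{th:best}
Let $\calF$ be a family of levels of size at most a constant $t$, closed under sections, such that deduction for $\calH(\calF)$ is polynomial on instances with at most $t$ attributes. Then $\calR(\calF)$ is regular and has polynomial deduction. If $\ppp\ne\np$, every regular class $\calM\supseteq\calH(\calF)$ with polynomial deduction contains $\calR(\calF)$, and so every deduction valid for $\calM$ is valid for $\calR(\calF)$.
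\end{theorem}

\paragraph{Known and unknown evaluations:}
As in \cite{WGO15}, let $\oplus$ be an associative, commutative and monotonic operation on the non-negative rationals $\Qplus$, having identity $0$. It is \emph{strictly monotonic} if $x<y$ implies $x\oplus z<y\oplus z$. An \emph{$\oplus$-level} with scope $S$ orders tuples by $\bigoplus_{X\in S}f_X(\alpha(X))$, where the \emph{evaluation} $f_X$ maps the domain of $X$ to $\Qplus$ and lower costs are better. We consider five settings. The evaluations are \emph{known} if they are given by the types; this is the setting of \cite{WGO15}. In the other four, each model chooses its own evaluations, which are required to be
\begin{itemize}
\item \emph{increasing}, strictly, along a given total order of each domain;
\item \emph{non-decreasing} along such an order;
\item \emph{injective}; or
\item \emph{arbitrary}.
\end{itemize}

\begin{theorem}
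\label{th:unknown}
Fix $\oplus$, one of the five settings, and $t\in\{1,2,\ldots\}\cup\{\infty\}$. Deduction for hierarchical models with $\oplus$-levels of size at most $t$ is polynomial if
\begin{itemize}
\item[(a)] $t=1$ and the evaluations are known, increasing or injective; or
\item[(b)] $t=\infty$, $\oplus$ is strictly monotonic, and the evaluations are increasing, non-decreasing, injective or arbitrary.
\end{itemize}
In all other cases it is \conp-hard.
\end{theorem}

The cases with known evaluations and finite $t$ are due to \cite{WGO15}, and the rest of (a) is essentially contained in \cite{WGO15,W14,WG17}. The case of known evaluations, addition and $t=\infty$ appears in \cite{GO25}.

\subsubsection*{Example}

Take attributes $X_1,X_2,X_3$ with known costs $0$ and $1$, combined by addition in levels of size at most two, and let
$\Gamma=\{101\equiv010,\ 000<100\}$.
The only levels that tie $101$ with $010$ are $P=\{X_1,X_2\}$ and $Q=\{X_2,X_3\}$. The strict statement requires $P$, which leaves no room for $Q$, so we deduce $001\le000$. The composition $P\circ Q$ satisfies $\Gamma$ and also $000<001$, and hence is not a hierarchical model. The class is regular, so this observation already shows, by Theorem~\ref{th:main}, that deduction is \conp-hard. By Theorem~\ref{th:best}, no tractable regular class containing these hierarchical models retains the deduction $001\le000$, unless $\ppp=\np$.

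In contrast, let the levels be the positively weighted sums of at most $t$ known costs that give different totals to different cost vectors. This family is hereditary, tie-free and separable. On at most $t$ attributes we can try each sequence of scopes. A comparison is then decided by the first scope on which the costs of its alternatives differ, which gives strict linear inequalities on the weights, and any solution can be perturbed to remove ties. By Theorem~\ref{th:dichotomy}, deduction is polynomial for each fixed $t$.

\section{Proving \conp-hardness When Composition Fails}
\label{sec:hard}

We prove the following form of Theorem~\ref{th:main}, which can also be applied to classes that are not closed under sections.

\begin{proposition}
\label{pr:hard}
Let $\calM$ be closed under stacking and have bounded interaction. Suppose that $P,Q\in\calM(V)$ and that $P\circ Q$ is not a section of any model of $\calM$. Then deduction for $\calM$ is \conp-hard.
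\end{proposition}

Each propositional variable of a formula will be represented by copies of $V$, called \emph{blocks}. A block should be ordered by $P$ if its variable is true and by $Q$ if it is false. A positive clause asks one of its blocks to make the distinctions of $P$. A negative clause asks one of its blocks to make the distinctions that $Q$ adds to $P$. A block that does both, and keeps the ties common to $P$ and $Q$, is ordered by $P\circ Q$, which is impossible.

The difficulty is that a model may order a block differently according to the values of the other blocks, and so behave like $P$ for one clause and like $Q$ for another. We therefore repeat each statement in many contexts, and give each variable many blocks. In a random context, the order on one block is unlikely to depend on a randomly chosen block of another variable. A pseudorandom set of contexts keeps the construction polynomial, and a gap version of satisfiability absorbs the remaining errors.

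\subsection{Three Known Results}

For $f:\{0,1\}^n\to\{0,1\}$, let $\Inf_i(f)$ be the probability that flipping bit $i$ of a uniformly random input changes $f$. A \emph{threshold function of degree $d$} is the indicator of $p>0$, for a real polynomial $p$ of degree at most $d$.

\begin{itemize}
\item[(A)] \emph{Gap satisfiability} \cite{ALMSS}. For some rational $\varepsilon>0$ it is \np-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\varepsilon$ of the clauses.
\item[(B)] \emph{Average sensitivity} \cite{DRST,HKM}. Let $s_d(n)$ be the largest value of $\sum_i\Inf_i(f)$ over threshold functions of degree $d$ on $n$ bits. For fixed $d$, we have $s_d(n)/n\to0$ as $n\to\infty$.
\item[(C)] \emph{Pseudorandom sets} \cite{MZ}. For fixed $d$ and $\delta>0$, one can construct in time polynomial in $n$ a multiset $\Omega$ of strings in $\{0,1\}^n$ on which the mean of every threshold function of degree $d$ is within $\delta$ of its mean on $\{0,1\}^n$. (The generator of \cite{MZ} has seed length $O(\log n)$ for fixed $d$ and $\delta$.)
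\end{itemize}

In (A) we may assume that each clause has at most three distinct variables and is either \emph{positive} (no negated literals) or \emph{negative} (only negated literals). Indeed, a mixed clause with positive part $\Lambda^+$ and negative part $\Lambda^-$ can be replaced by $\Lambda^+\vee w$ and $\Lambda^-\vee\neg w$, for a new variable $w$. This at worst halves $\varepsilon$. From now on $\varepsilon$ refers to this version of the problem.

\subsection{The Reduction}

Write $D=D_V$, and define
\begin{align*}
E_0&=\{(x,y)\in D^2 : x\equiv_P y \text{ and } x\equiv_Q y\},\\
E_1&=\{(x,y)\in D^2 : x\prec_P y\},\\
E_2&=\{(x,y)\in D^2 : x\equiv_P y \text{ and } x\prec_Q y\}.
\end{align*}
A weak order on $D$ equals $P\circ Q$ if it ties every pair in $E_0$ and strictly prefers $x$ to $y$ for every $(x,y)\in E_1\cup E_2$.

Let $t$ bound the interaction in $\calM$. Fix a surjection $\pi:\{0,1\}^\ell\to D$, and put $d=t\ell$ and $\delta=\varepsilon/(7|D|^4)$. By (B) there is an integer $m$ with
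\begin{equation}
\label{eq:m}
2\cdot4^\ell\cdot s_d(\ell m)/m\ \le\ \delta .
\end{equation}
All of these are constants. Now consider an instance $\Phi$ of the gap problem.

\paragraph{Defining the attributes and contexts:}
Each variable of $\Phi$ receives $m$ blocks, which are disjoint copies of $V$. If there are $N$ blocks in all, an alternative is an element of $D^N$. A string $\omega\in\{0,1\}^{N\ell}$ determines an alternative $c(\omega)$, by applying $\pi$ to the $\ell$ bits of each block. Take $\Omega$ from (C) for $N\ell$ bits, degree $2d$ and error $\delta$. The alternatives $c(\omega)$ with $\omega\in\Omega$ are the \emph{contexts}.

\paragraph{The construction of $\Gamma_0$:}
For each context $c$, block $g$ and pair $(x,y)\in E_0$, include $c[g\leftarrow x]\equiv c[g\leftarrow y]$.

\paragraph{The construction of $\Gamma_1$:}
Take a positive clause with variables $v_1,\ldots,v_w$. For each context $c$, each choice of a block $g_j$ of $v_j$ for $j=1,\ldots,w$, and each choice of pairs $(x_j,y_j)\in E_1$, include
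\begin{equation}
\label{eq:clause}
c[g_1\leftarrow x_1,\ldots,g_w\leftarrow x_w]\ <\ c[g_1\leftarrow y_1,\ldots,g_w\leftarrow y_w].
\end{equation}

\paragraph{The construction of $\Gamma_2$:}
Do the same for each negative clause, with $E_2$ in place of $E_1$.

\medskip
Let $\Gamma=\Gamma_0\cup\Gamma_1\cup\Gamma_2$. Since $w\le3$, this set can be constructed in polynomial time.

\begin{lemma}
\label{le:complete}
If $\Phi$ is satisfiable then $\Gamma$ is consistent.
\end{lemma}

\begin{proof}
Given a satisfying assignment, order the blocks of true variables by $P$ and those of false variables by $Q$. Stack these orders, with all blocks of true variables first. The result is a model, and it satisfies $\Gamma_0$. In a statement of $\Gamma_1$, the earliest of $g_1,\ldots,g_w$ belongs to a true variable, so it decides the comparison in the required direction. In a statement of $\Gamma_2$, the blocks of true variables give ties. At least one $g_j$ belongs to a false variable, and every such block strictly prefers $x_j$ to $y_j$.
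\end{proof}

For the converse, let $U$ represent an arbitrary model on $D^N$, as a sum of functions of at most $t$ attributes. For a block $g$, values $x,y\in D$ and an alternative $c$, put
\[
p_{g,x,y}(c)=U(c[g\leftarrow y])-U(c[g\leftarrow x]).
\]
Choose $\omega$ uniformly from $\Omega$ and, independently for each variable $v$, a uniformly random block $g_v$ of $v$. Let $c=c(\omega)$.

\begin{lemma}
\label{le:stable}
Fix a clause, one of its variables $v$, values $x,y\in D$, and a value $z_u\in D$ for each other variable $u$ of the clause. Let $c'$ be obtained from $c$ by giving each such block $g_u$ the value $z_u$. With probability at least $1-2\delta$,
\[
p_{g_v,x,y}(c)>0\iff p_{g_v,x,y}(c')>0 .
\]
\end{lemma}

\begin{proof}
Fix $g_v$. Each summand of $U$ depends on at most $t$ blocks, and hence on at most $d$ bits. So $p(\omega)=p_{g_v,x,y}(c(\omega))$ is a polynomial of degree at most $d$. Let $f$ be the indicator of $p>0$.

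For the moment fix the other blocks $g_u$ as well, and let $B$ be the set of their bits, so $|B|\le2\ell$. Let $\omega'$ be $\omega$ with these bits overwritten by fixed preimages of the values $z_u$. We must bound the probability that $f(\omega)\ne f(\omega')$.

First let $\omega$ be uniform on the whole cube. The event requires $f$ to be non-constant on the subcube obtained from $\omega$ by freeing the bits in $B$. Every such subcube has a point at which flipping some bit of $B$ changes $f$. So the probability is at most $4^\ell\sum_{i\in B}\Inf_i(f)$.

Next choose $\eta>0$ smaller than all positive values of $p$ on the cube. The event is then
\[
(p(\omega)-\eta)\,(p(\omega')-\eta)<0,
\]
which is a threshold function of $\omega$ of degree $2d$. Its probability for $\omega\in\Omega$ is therefore at most $\delta+4^\ell\sum_{i\in B}\Inf_i(f)$.

Finally we average over the blocks $g_u$. The blocks of $u$ contain $\ell m$ bits, and fixing all other bits turns $f$ into a threshold function of degree $d$ on these. Their influences on $f$ thus sum to at most $s_d(\ell m)$. There are at most two variables $u$, so the expectation of $\sum_{i\in B}\Inf_i(f)$ is at most $2s_d(\ell m)/m$. Now apply (\ref{eq:m}).
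\end{proof}

\begin{lemma}
\label{le:sound}
If $\Gamma$ is consistent then some assignment violates less than a fraction $\varepsilon$ of the clauses of $\Phi$.
\end{lemma}

\begin{proof}
Let $U$ represent a model of $\Gamma$, and choose $c$ and the blocks $g_v$ as above. Make $v$ true if and only if $p_{g_v,x,y}(c)>0$ for all $(x,y)\in E_1$.

If $v$ is false, some pair $(x,y)\in E_1$ has $p_{g_v,x,y}(c)\le0$. If $v$ is true, some pair in $E_2$ has this property. For otherwise, since $\Gamma_0$ holds, the section on $g_v$ at $c$ would be $P\circ Q$.

Suppose that a given clause is violated. For each of its variables $v$, choose a pair $(x_v,y_v)$ with $p_{g_v,x_v,y_v}(c)\le0$, from $E_1$ if the clause is positive and from $E_2$ if it is negative. The corresponding statement (\ref{eq:clause}) belongs to $\Gamma$. Pass from its left side to its right side one block at a time. At some step, say the one that changes $g_v$, the value of $U$ increases. Thus $p_{g_v,x_v,y_v}(c')>0$, where $c'$ is obtained from $c$ by assigning certain values to the other chosen blocks of the clause.

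So the equivalence in Lemma~\ref{le:stable} fails for one of at most $3|D|^4$ choices of $v$, $x$, $y$ and $(z_u)$. Each clause is therefore violated with probability at most $6|D|^4\delta<\varepsilon$, and the expected fraction of violated clauses is less than $\varepsilon$.
\end{proof}

By (A) and Lemmas~\ref{le:complete} and~\ref{le:sound}, consistency is \np-hard. This proves Proposition~\ref{pr:hard}. In a regular class every section of a model is a model, so Theorem~\ref{th:main} follows.

Here is an application to a class that is not defined by levels. The \emph{interaction graph} of a multilinear quadratic polynomial has the attributes as vertices, and an edge for each non-zero quadratic term.

\begin{corollary}
Let $\calG$ be a class of graphs that is closed under isomorphism, subgraphs and disjoint unions, contains a graph with an edge, and omits some graph. Deduction is \conp-hard for the orders on Boolean attributes represented by quadratic polynomials with interaction graph in $\calG$.
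\end{corollary}

\begin{proof}
The class is regular, and contains the order represented by each product $X_iX_j$. Compose these orders for all pairs among $n$ attributes. The result ties the zero vector with every unit vector, and distinguishes it from every sum of two distinct unit vectors. Any quadratic representation therefore has a complete interaction graph, which is outside $\calG$ for large $n$.
\end{proof}

This covers, for example, forests and graphs of bounded treewidth. If $\calG$ consists of the edgeless graphs, or of all graphs, deduction is a linear programming problem.

\subsection{The Role of Bounded Interaction}

The third regularity condition cannot be omitted from Theorem~\ref{th:main}, unless $\ppp=\np$.

\begin{proposition}
\label{pr:exotic}
There is a class with polynomial deduction that is closed under stacking and sections, but not under composition.
\end{proposition}

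\begin{proof}
Use one type, whose values are the vectors $a=(1,0)$, $b=(0,1)$ and $a+b$. Identify an alternative with the tensor product of its values, over $\mathbb{Q}$. Call a weak order a model if, for every $\beta$, the span of $\{\alpha:\alpha\pre\beta\}$ contains no other alternatives. Linear dependences persist after tensoring with a fixed vector, so sections of models are models.

For stacking, take models on disjoint attribute sets, with tensor spaces $T$ and $T'$, and an alternative $\beta\otimes\beta'$. Let $A$, $B$ and $C$ be the spans of $\{\alpha\prec\beta\}$, $\{\alpha\pre\beta\}$ and $\{\alpha'\pre\beta'\}$. Passing to $(T/B)\otimes T'$ and to $(T/A)\otimes(T'/C)$ shows that $\alpha\otimes\alpha'$ lies in $A\otimes T'+B\otimes C$ exactly when $\alpha\in A$, or $\alpha\in B$ and $\alpha'\in C$. These are the alternatives at least as good as $\beta\otimes\beta'$ in the stack, which is thus a model.

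On one attribute, $a\prec b\equiv a+b$ and $b\prec a\equiv a+b$ are models, but their composition $a\prec b\prec a+b$ is not.

To test $\Gamma$ for consistency, let $S_0$ be the set of alternatives that it mentions. Call $S\subseteq S_0$ \emph{closed} if it contains every member of $S_0$ in its span, and contains $\alpha_\varphi$ whenever $\varphi\in\Gamma$ and $\beta_\varphi\in S$. Let $S_{j+1}$ be the least closed set containing $\alpha_\varphi$ for every strict $\varphi\in\Gamma$ with $\beta_\varphi\in S_j$. Then $S_{j+1}\subseteq S_j$. If a model satisfies $\Gamma$ and $S_j\ne\emptyset$, deleting the worst members of $S_j$ leaves a closed set that contains all these $\alpha_\varphi$. So the sequence reaches $\emptyset$. Conversely, if it reaches $\emptyset$, rank each alternative by the number of sets $S_j$ whose span contains it, larger numbers being better. This is a model of $\Gamma$.

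Span membership can be decided from the Gram matrix of $S_0$. Its entries are products of inner products of two-dimensional vectors, so the test takes polynomial time.
\end{proof}

\section{Hierarchical Models with Bounded Levels}
\label{sec:levels}

In this section $\calF$ is a family of levels of size at most a constant $t$.

\subsection{An Algorithm for Overlapping Levels}

An order $P$ \emph{supports} $\varphi$ if $\alpha_\varphi\prec_P\beta_\varphi$, and \emph{opposes} it if $\beta_\varphi\prec_P\alpha_\varphi$. The following is the greedy method of \cite{WGO15}, with small models in place of single evaluations; it is also close to Rivest's algorithm for decision lists \cite{Rivest}.

\medskip
\noindent\quad $\Delta\leftarrow\Gamma$\\
\mbox{}\quad\textbf{while} some model of $\calH(\calF)$ on at most $t$ attributes supports some $\varphi\in\Delta$\\
\mbox{}\qquad\qquad and opposes no member of $\Delta$\\
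\mbox{}\qquad\textbf{do} $\Delta\leftarrow\Delta-\{\varphi\}$\\
\mbox{}\quad\textbf{accept} if and only if $\Delta$ has no strict statement

\begin{lemma}
\label{le:greedy}
The algorithm accepts if and only if $\Gamma$ is consistent for $\calR(\calF)$. It runs in polynomial time, given a consistency test for $\calH(\calF)$ on at most $t$ attributes.
\end{lemma}

\begin{proof}
Compose the models found by the loop, in the order in which they were found. A removed statement is supported by its own model and opposed by no earlier one. A statement that remains is opposed by none of them. So the composition satisfies $\Gamma$ if the algorithm accepts.

Conversely, suppose that a composition of levels satisfies $\Gamma$ and that the final $\Delta$ contains a strict statement. Take the first level that distinguishes the two sides of some member of $\Delta$. It opposes no member of $\Delta$, since all earlier levels give ties, and hence it supports one. The loop would not have stopped.

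For a given $\varphi$ and a set $S$ of at most $t$ attributes, the loop condition asks for the consistency of $\alpha_\varphi<\beta_\varphi$ with the non-strict versions of the members of $\Delta$, all projected to $S$. In total there are $O(|\Gamma|^2|V|^t)$ such tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
The class $\calR(\calF)$ is closed under stacking and has interaction bounded by $t$. A section of a composition is a composition of sections, so the class is regular. Its deduction problem is polynomial by Lemma~\ref{le:greedy}. If $\ppp\ne\np$, Theorem~\ref{th:main} shows that $\calM$ is closed under composition. Since $\calM(V)$ contains every level with scope in $V$, it contains all their compositions.
\end{proof}

\subsection{When Overlapping Levels Add Nothing}

\begin{lemma}
\label{le:equal}
If $\calF$ is hereditary, tie-free and separable, then $\calR(\calF)=\calH(\calF)$.
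\end{lemma}

\begin{proof}
It is enough to show that $H\circ L$ is hierarchical when $H$ is hierarchical and $L$ is a level, with scope $S$, say. Drop the trivial levels of $H$, and use heredity to remove irrelevant attributes from the others. Let $W$ be the union of the remaining scopes.

Suppose that $\alpha\equiv_H\beta$. By tie-freeness, $\alpha$ and $\beta$ have interchangeable values on $W$. We can thus replace the values of $\beta$ on $W$ by those of $\alpha$ without changing its rank in $L$. If $S\subseteq W$, this shows that $H\circ L=H$. Otherwise $L$ compares $\alpha$ and $\beta$ by one of its sections on $S-W$. By separability there is only one such section $L'$, and by heredity it is a level. Hence $H\circ L=H\circ L'$, which is hierarchical.
\end{proof}

The next lemma is a strong converse, and does not need heredity.

\begin{lemma}
\label{le:witness}
If $\calF$ is not tie-free, or not separable, then $\calH(\calF)$ has models $P$ and $Q$ on the same attributes such that $P\circ Q$ is not a stack of weak orders on at most $t$ attributes each. Consequently, deduction for $\calH(\calF)$ is \conp-hard.
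\end{lemma}

\begin{proof}
We first choose levels $L$ and $L'$ whose scopes share exactly one attribute $X$, relevant in $L$.

\emph{Case 1: $\calF$ is not tie-free.} Some level $L$ ties tuples $p$ and $q$ whose values on a relevant attribute $X$ are not interchangeable. We may assume that $p$ and $q$ agree on the irrelevant attributes of $L$. There is a level $L'$ that distinguishes $(p(X),r)$ from $(q(X),r)$, for some assignment $r$ to its other attributes. Rename these other attributes so that they are new.

\emph{Case 2: $\calF$ is not separable.} Some level $L'$ has two different sections on a set $B$. By changing the fixed values one at a time, we may assume that the two sections differ only in giving values $x$ and $x'$ to one attribute $X\notin B$. Choose $b,b'\in D_B$ that they compare differently. The attribute $X$ is relevant in $L'$. Let $L$ be a copy of $L'$ in which all attributes except $X$ are new.

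In both cases, let $Z$ be a stack of $t^2$ copies of $L$ on new attributes. Put $P=L\circ Z$ and $Q=L'$, and suppose that
\[
R=L\circ Z\circ L'=M_1\circ\cdots\circ M_h,
\]
where the $M_i$ have disjoint scopes of size at most $t$.

The $M_i$ that meet the scope of $L$ contain at most $t(t-1)$ attributes outside it. So among the $t^2$ copies of $X$ in $Z$ there is one, $Y$, that lies in none of them. Fix the other attributes of $Z$, and choose values $y,y'$ of $Y$, so that $Z$ strictly prefers $y$ to $y'$. All alternatives below have these fixed values, and have $Y=y$ unless indicated. For every such $\alpha$ we have $\alpha\prec_R\alpha[Y\leftarrow y']$. Hence $Y$ lies in the scope of some $M_k$, and $M_k$ strictly prefers $\alpha$ to $\alpha[Y\leftarrow y']$. We make two observations.

(i) \emph{Each attribute $X'$ relevant in $L$ lies in some $M_i$ with $i<k$.} Take $\alpha\prec_L\beta$ that differ only on $X'$. As $R$ distinguishes them, $X'$ lies in some $M_i$, and $i\ne k$ by the choice of $Y$. If $k<i$, the comparison of $\alpha[Y\leftarrow y']$ with $\beta$ would be decided by $M_k$, in favour of $\beta$. But in $R$ it is decided by $L$, in the opposite direction.

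(ii) \emph{If $\alpha\equiv_L\beta$, then $M_1,\ldots,M_{k-1}$ all tie $\alpha$ and $\beta$.} Otherwise the first of them that does not give a tie prefers $\alpha$, say. None of them involves $Y$, so $\alpha[Y\leftarrow y']\prec_R\beta$. But $L$ ties these two alternatives and $Z$ strictly prefers $\beta$.

In Case~1, take alternatives that extend $(p,r)$ and $(q,r)$. They are tied by $L$, and differ only on attributes relevant in $L$. By (i) and (ii), every $M_i$ ties them. However, $L'$ distinguishes them, and so does $R$.

In Case~2, take alternatives $\alpha$ and $\beta$ that have values $b$ and $b'$ on $B$, agree elsewhere, and carry the fixed values of the first section, including $X=x$. Obtain $\alpha'$ and $\beta'$ by setting $X=x'$. Both pairs are tied by $L$, and hence, by (i) and (ii), by the $M_i$ that contains $X$. Every other $M_j$ compares $\alpha,\beta$ as it compares $\alpha',\beta'$. So the stack compares the two pairs alike. However, $R$ compares them as $L'$ does, that is, differently.

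Both cases give a contradiction. Now $\calH(\calF)$ is closed under stacking and has bounded interaction, and each section of one of its models is a stack of orders on at most $t$ attributes each. Proposition~\ref{pr:hard} therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
The first assertion follows from Lemmas~\ref{le:greedy} and~\ref{le:equal}, and the second from Lemma~\ref{le:witness}. With finitely many types, $\calF$ is finite up to renaming. Instances with at most $t$ attributes can then be solved by trying all models, and in general a countermodel can be guessed and checked in polynomial time.
\end{proof}

\section{Unknown Evaluation Functions}
\label{sec:unknown}

The three subsections below together prove Theorem~\ref{th:unknown}.

\subsection{Bounded Levels}

Let $2\le t<\infty$. Each of the five settings allows a level on two binary attributes, both with costs $0$ and $1$. This level ties $(0,1)$ with $(1,0)$ and strictly prefers $(0,0)$ to both. So the family is not tie-free, and Lemma~\ref{le:witness} gives hardness.

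Let $t=1$. With non-decreasing or arbitrary evaluations, a three-valued attribute can have costs $(0,0,1)$ or $(0,1,1)$. The first level is non-trivial and ties two values that the second distinguishes, so Lemma~\ref{le:witness} applies again. In the other settings the family is hereditary, tie-free and separable, and Theorem~\ref{th:dichotomy} reduces deduction to one attribute. For known or increasing evaluations there are then at most two models. For injective evaluations the models are the trivial order and all total orders, so consistency amounts to an acyclicity test.

\subsection{Unbounded Levels with a Strictly Monotonic Operation}

The next lemma uses the classical cancellation argument of Scott \cite{Scott}.

\begin{lemma}
\label{le:additive}
Let $\oplus$ be strictly monotonic and $t=\infty$. In each of the four settings where the model chooses its evaluations, the models are exactly the orders represented by sums $\sum_X g_X(\alpha(X))$ in which each rational-valued function $g_X$ is either constant or of the permitted kind.
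\end{lemma}

\begin{proof}
Consider one $\oplus$-level, and introduce an unknown $g_X(a)$ for each cost $f_X(a)$. For every strict or non-strict inequality that holds between two costs, or between the combined costs of two tuples, write down the same inequality in the unknowns, with $+$ for $\oplus$. Suppose that this system has no rational solution. Motzkin's transposition theorem gives non-negative integer multipliers, positive for some strict inequality, under which each unknown occurs equally often on both sides. Combining the original inequalities by $\oplus$, with these multiplicities, gives $s<s$ for some $s$, by strict monotonicity. So the level has an additive representation in which $g_X$ is ordered like $f_X$. Scale the levels suitably and add them, putting $g_X=0$ for unused attributes.

Conversely, shift and scale the $g_X$ to take non-negative integer values. Let $e(n)$ be the $\oplus$-combination of $n$ copies of $1$. Then $e$ is strictly increasing and $e(n+n')=e(n)\oplus e(n')$. Put all attributes with non-constant $g_X$ in one level, with $f_X(a)=e(g_X(a))$.
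\end{proof}

Let $F$ be the convex set of rational vectors $(g_X(a))$ that satisfy $\Gamma$, and that are non-decreasing if the domains are ordered. For arbitrary or non-decreasing evaluations, $\Gamma$ is consistent exactly when $F\ne\emptyset$, which linear programming decides.

For injective or increasing evaluations, repeat the following. If $F$ is empty, reject. If an attribute not yet declared constant has two values whose costs are equal throughout $F$, then it must be constant in every admissible solution; declare it constant and add these equations to $F$. If there is no such attribute, accept. In the last case, $F$ lies in none of the finitely many hyperplanes $g_X(a)=g_X(a')$ for undeclared $X$ and $a\ne a'$, so by convexity it has a point outside all of them. There are at most $|V|+1$ rounds, each using polynomially many linear programs. This proves (b).

For known evaluations we reduce from positive 1-in-3 satisfiability \cite{Schaefer}. Take an attribute for each variable and one further attribute $X^*$, all with costs $0$ and $1$. Write $\chi_S$ for the alternative with cost $1$ exactly on $S$. The statements are $\chi_\emptyset<\chi_{\{X^*\}}$, and $\chi_T\equiv\chi_{\{X^*\}}$ for each triple $T$. By strict monotonicity, a level compares alternatives by counting ones. In any model of the statements some level contains $X^*$, and it contains exactly one variable of each triple. Conversely, a solution together with $X^*$ gives a model with one level.

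\subsection{Unbounded Levels with Any Other Operation}

\begin{proposition}
If $\oplus$ is not strictly monotonic and $t=\infty$, then deduction is \conp-hard in all five settings.
\end{proposition}

\begin{proof}
Fix $x<y$ and $z$ with $x\oplus z=y\oplus z$; necessarily $z>0$. We reduce from 3-SAT, with distinct variables in each clause. Each variable $v$ has attributes $X_v,Y_v,K_v,K_v^+,K_v^-$ with domain $\{0,1\}$, ordered by $0<1$ where an order is required. The \emph{intended} costs of $0$ and $1$ are $x$ and $y$ for $X_v$ and $Y_v$, and $0$ and $z$ for the other three. In the setting of known evaluations, these are the given costs.

For a clause $\Lambda$, let $A_\Lambda$ consist of the following alternatives, of which there are at most $64$. We set $K_v^+=1$ for each literal $v$ of $\Lambda$, and $K_v^-=1$ for each literal $\neg v$. The attributes $X_v$ and $Y_v$ are arbitrary for the variables of $\Lambda$, and all remaining attributes are $0$. For each $\gamma\in A_\Lambda$, variable $v$ of $\Lambda$ and $W\in\{X_v,Y_v\}$, include
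\begin{equation}
\label{eq:absorb}
\gamma[K_v\leftarrow1,W\leftarrow0]\ \equiv\ \gamma[K_v\leftarrow1,W\leftarrow1].
\end{equation}
Also include $\alpha_\Lambda<\beta_\Lambda$, for the following members of $A_\Lambda$. For a literal $v$, the pair $(X_v,Y_v)$ is $(0,1)$ in $\alpha_\Lambda$ and $(1,0)$ in $\beta_\Lambda$. For a literal $\neg v$ these are exchanged.

Given a satisfying assignment, use the intended costs. Take the level $\{X_v,K_v,K_v^-\}$ for each true $v$ and $\{Y_v,K_v,K_v^+\}$ for each false $v$, in any order. The statements (\ref{eq:absorb}) hold because $x\oplus z=y\oplus z$. For the same reason, the level of a false literal of $\Lambda$ ties $\alpha_\Lambda$ and $\beta_\Lambda$. The level of a true literal gives them costs $x$ and $y$, and levels of other variables tie them. So all statements hold.

Conversely, take a model of the statements, with any evaluations. Combine the costs of those of $X_v,Y_v$ that share a level with $K_v$. Call the result $a_v$ when $(X_v,Y_v)=(0,1)$ and $b_v$ when $(X_v,Y_v)=(1,0)$, an empty combination being $0$. Make $v$ true if and only if $a_v<b_v$.

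For each clause $\Lambda$, some level $C$ strictly prefers $\alpha_\Lambda$ to $\beta_\Lambda$. Pass from $\alpha_\Lambda$ to $\beta_\Lambda$ by changing one pair $(X_v,Y_v)$ at a time. For some $v$, the combined cost in $C$ increases. If $K_v$ were outside $C$, then by (\ref{eq:absorb}) a change of $X_v$ alone, or of $Y_v$ alone, would never alter this cost within $A_\Lambda$, and so neither would a change of both. Hence $K_v$ is in $C$. Monotonicity now gives $a_v<b_v$ if the literal is $v$, and $b_v<a_v$ if it is $\neg v$. In both cases the literal is true.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

We have shown that a regular class has \conp-hard deduction as soon as it omits one composition of two of its models. A single finite example, such as the one in Section~\ref{sec:logic}, can thus take the place of a reduction. For hereditary families of bounded levels, the condition becomes the requirement that the family be tie-free and separable.

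The results also say what can be done about the hard cases. Consider the models of \cite{WGO15} with known costs, a fixed level bound, and a strictly monotonic operation computable in linear time. Allowing an evaluation to occur in several levels gives a polynomial inference relation, all of whose deductions are valid for the original models. By Theorem~\ref{th:best}, no tractable regular class containing those models yields any further deduction, unless $\ppp=\np$.

The results have some limits. Our reductions use strict as well as non-strict statements, so they do not subsume the refinement in \cite{WGO15} that needs only the latter. With unknown evaluations and a general operation we prove \conp-hardness, and make no claim of membership in \conp. Closure under composition does not suffice for tractability when levels are unbounded: compositions of unweighted sums of Boolean costs form a regular class, to which the 1-in-3 reduction of Section~\ref{sec:unknown} still applies.

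Finally, conditional lexicographic models such as those of \cite{W09} need not have bounded interaction, and so are not covered by Theorem~\ref{th:main}. Proposition~\ref{pr:exotic} shows that an extension to them would have to use more than stacking and sections. It would be interesting to know whether their tree structure is enough.

\begin{thebibliography}{99}
\small

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem{BG}
F.~Bacchus and A.~Grove.
Graphical models for preference and utility.
In \emph{Proc.\ UAI}, 1995.

\bibitem{BJR}
M.~Broxvall, P.~Jonsson and J.~Renz.
Disjunctions, independence, refinements.
\emph{Artificial Intelligence}, 140, 2002.

\bibitem{DRST}
I.~Diakonikolas, P.~Raghavendra, R.~Servedio and L.-Y.~Tan.
Average sensitivity and noise sensitivity of polynomial threshold functions.
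\emph{SIAM Journal on Computing}, 43(1), 2014.

\bibitem{GO25}
A.-M.~George and A.~Ozaki.
On middle grounds for preference statements.
arXiv:2508.09553, 2025.

\bibitem{GWO16}
A.-M.~George, N.~Wilson and B.~O'Sullivan.
Towards fast algorithms for the preference consistency problem based on hierarchical models.
In \emph{Proc.\ IJCAI}, 2016. Extended version: arXiv:2410.23934.

\bibitem{GMS}
S.~Greco, V.~Mousseau and R.~S{\l}owi\'nski.
Ordinal regression revisited: multiple criteria ranking using a set of additive value functions.
\emph{European Journal of Operational Research}, 191(2), 2008.

\bibitem{HKM}
P.~Harsha, A.~Klivans and R.~Meka.
Bounding the sensitivity of polynomial threshold functions.
\emph{Theory of Computing}, 10, 2014.

\bibitem{KJ}
R.~Kohli and K.~Jedidi.
Representation and inference of lexicographic preference models and their variants.
\emph{Marketing Science}, 26(3), 2007.

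\bibitem{MZ}
R.~Meka and D.~Zuckerman.
Pseudorandom generators for polynomial threshold functions.
\emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem{Rivest}
R.~Rivest.
Learning decision lists.
\emph{Machine Learning}, 2(3), 1987.

\bibitem{Schaefer}
T.~Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ STOC}, 1978.

\bibitem{Scott}
D.~Scott.
Measurement structures and linear inequalities.
\emph{Journal of Mathematical Psychology}, 1(2), 1964.

\bibitem{W09}
N.~Wilson.
Efficient inference for expressive comparative preference languages.
In \emph{Proc.\ IJCAI}, 2009.

\bibitem{W14}
N.~Wilson.
Preference inference based on lexicographic models.
In \emph{Proc.\ ECAI}, 2014.

\bibitem{WG17}
N.~Wilson and A.-M.~George.
Efficient inference and computation of optimal alternatives for preference languages based on lexicographic models.
In \emph{Proc.\ IJCAI}, 2017. Longer version: arXiv:2410.23913.

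\bibitem{WGO15}
N.~Wilson, A.-M.~George and B.~O'Sullivan.
Computation and complexity of preference inference based on hierarchical models.
In \emph{Proc.\ IJCAI}, 2015. Longer version: arXiv:2409.11044.

\end{thebibliography}

\end{document}
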